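# A Sharp Logarithmic Correction to the Optimal Rate for High-dimensional Composite Problems with Gradient Dominance Condition and One-sided Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite problems that satisfy the proximal Polyak–Łojasiewicz condition with constant $\mu$ and a quadratic upper bound with constant $L>\mu$. The dimension is unrestricted and the convex term is known. Suppose that the gradient of the differentiable term is $ML$-Lipschitz, and put $q=\mu/L$. We prove that the best expected error that a randomized method can guarantee after $N\ge2$ oracle calls, from an initial gap $\Delta$, is
$$\Big[(1-q)\Big(1-q\,\frac{\ln M+\Theta(\sqrt{\ln M})}{M}\Big)\Big]^N\Delta\qquad(M\to\infty),$$
uniformly in $q$ and $N$. The proximal gradient method with step $1/L$ attains a bound of this form. If the Lipschitz assumption is dropped and the quadratic upper bound has an additive error $\delta\ge0$, we prove that the estimate of Stonyakin et al. for this method, capped at $\Delta$, equals the minimax error for every $N$.

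## 1. Introduction

The gradient dominance condition of Polyak [1] gives linear convergence of gradient-type methods without convexity, at a rate independent of the dimension. Karimi, Nutini and Schmidt [2] extended it to composite problems
$$F(x)=f(x)+g(x)\to\min_{x\in\mathbb R^d}.\tag{1}$$
Here $f$ is differentiable, $g$ is proper, closed and convex, and the minimum $F^*$ is attained. All norms are Euclidean.

Motivated by the inexact oracle of [3], Stonyakin, Kuznetsova, Artamonov, Baran and Fitaev [4] replaced Lipschitz continuity of $\nabla f$ by the one-sided condition
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+\delta\qquad\forall x,y\in\mathbb R^d.\tag{2}$$
Introduce the model
$$\Phi_x(y)=f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+g(y)$$
and put $D_g(x,L)=2L(F(x)-\min\Phi_x)$. The proximal Polyak–Łojasiewicz (PL) condition is $\frac12D_g(x,L)\ge\mu(F(x)-F^*)$. With $q=\mu/L\in(0,1)$ it reads
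$$\min\Phi_x-F^*\le(1-q)(F(x)-F^*)\qquad\forall x\in\operatorname{dom}g.\tag{3}$$
The proximal gradient method is $x_{k+1}=\arg\min\Phi_{x_k}$. By (2), $F(x_{k+1})\le\min\Phi_{x_k}+\delta$. If $F(x_0)-F^*\le\Delta$, this gives Theorem 1 of [4]:
$$F(x_N)-F^*\le r_N:=(1-q)^N\Delta+\big(1-(1-q)^N\big)\frac\delta q.\tag{4}$$

We ask how far (4) can be improved, either by another method or by restoring the lower curvature bound that (2) omits.

A *method* knows $d$, $g$, $x_0$ and all the constants. It may be randomized. It obtains exact values of $f$ and $\nabla f$ at $N$ adaptively chosen points of $\mathbb R^d$ and returns any point $\hat x$. Operations with $g$ are free. The minimax error is
$$\sup_{d,\,g,\,x_0}\ \inf_{\text{method}}\ \sup_f\ \mathbb E\,[F(\hat x)-F^*].$$
We denote it by $R_N(\delta)$ when $f$ ranges over the functions satisfying (2), (3) and $F(x_0)-F^*\le\Delta$. We denote it by $R_N^M$ when, in addition, $\delta=0$ and $\nabla f$ is $ML$-Lipschitz, where $M\ge1$. In the second class the curvature of $f$ lies between $-ML$ and $L$.

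Yue, Fang and Lin [5] proved that deterministic methods need $\Omega(q^{-1}\ln(\Delta/\epsilon))$ calls to reach accuracy $\epsilon$ on smooth PL problems with $g=0$ and small $q$. Other dominance exponents are treated in [6]. These bounds determine the number of calls up to a constant factor, so they do not identify the rate. Exact minimax errors are known for some convex classes, see [7].

The proximal gradient method itself was analysed under related PL conditions by Kong, Jiang and He [8]. Cortild and Ketels [9] found its exact rate for steps up to $1/L$, an $L$-Lipschitz gradient and the weaker subgradient PL condition. The last step of their proof, combined with (3), gives the factor $(1-q)/(1+q/(1+M))$ on our second class. This is a relative gain of order $1/M$. We show that the true gain is larger by a logarithm, and we find its leading constant.

Our results are the following.

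- For $\delta=0$ and an $ML$-Lipschitz gradient, we sharpen (4) for the same method (Theorem 1).
- For $M\ge100$ we give a lower bound for all randomized methods (Theorem 2). As $M\to\infty$, it matches the correction $\ln M/M$ with its constant, and for $N\ge2$ it also matches the order of the next term.
- Under (2) and (3) alone, $R_N(\delta)=\min\{\Delta,r_N\}$ for all $N\ge1$ and $\delta\ge0$ (Theorem 3).

The lower bounds need a large dimension. In them, $g$ is the indicator of a product of simplices, with one additional free variable when $\delta>0$. In all proofs we rescale $x$ and shift $F$ so that $L=1$ and $F^*=0$.

## 2. Proximal Gradient Method for Composite Problems with Lipschitz-continuous Gradient

We begin with the upper estimate.

**Theorem 1** *Let (2) hold with $\delta=0$, let (3) hold, and let $\nabla f$ be $ML$-Lipschitz. Put $F_k=F(x_k)-F^*$ for the iterates of the proximal gradient method. Then:*

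*(i) For every $k\ge0$,*
$$F_{k+1}\le\Big(1-q\int_0^1(1+Ms)^{(1-q)/M}ds\Big)F_k\le(1-q)\Big(1-q\,\frac{\ln M-1}M\Big)F_k.\tag{5}$$

*(ii) If $M\ge8$ and $A=(\ln M-2)/M$, then for every $N\ge1$,*
$$F_N\le(1-q)^N(1-qA)^N\Big(1+\frac q2\sqrt{\frac A{M+1}}\Big)^{-(N-1)}F_0.\tag{6}$$

The improvement comes from applying (3) at every point between two iterates. A PL inequality is also integrated along a curve in [9], with a different curve and a different differential inequality.

**Proof.**

(i) The function $H=\frac12\|\cdot\|^2-f$ is convex and has a $(1+M)$-Lipschitz gradient. Hence its Bregman divergence $V(y,x)=H(y)-H(x)-\langle\nabla H(x),y-x\rangle$ satisfies [10, Theorem 2.1.5]
$$\|\nabla H(y)-\nabla H(x)\|^2\le2(1+M)V(y,x).\tag{7}$$
Also $\Phi_x(y)=F(y)+V(y,x)$.

Write $x=x_k$, $x^+=x_{k+1}$ and $v_k=x^+-x$. For $s\in[0,1]$ put $y_s=x+sv_k$, $z_s=\nabla H(y_s)$ and
$$\psi(s)=s\big(F_k-\Phi_x(x^+)\big)+V(y_s,x).$$
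Then $\psi(0)=0$ and $\psi(1)=F_k-F_{k+1}$. Since $\psi(s)-H(y_s)$ is affine in $s$,
$$V(x,y_s)=s\psi'(s)-\psi(s),\qquad V(x^+,y_s)=\psi(1)-\psi(s)-(1-s)\psi'(s).$$

The model $\Phi_x$ is 1-strongly convex with minimizer $x^+$, and $\Phi_{y_s}$ differs from it by an affine function with gradient $z_0-z_s$. Thus
$$\Phi_{y_s}(y)\ge\Phi_{y_s}(x^+)+\langle z_0-z_s,y-x^+\rangle+\tfrac12\|y-x^+\|^2.\tag{8}$$
Minimizing over $y$ and using (7), we get
$$\min\Phi_{y_s}\ge F_{k+1}+V(x^+,y_s)-(1+M)V(x,y_s)=F_k+M\psi(s)-(1+Ms)\psi'(s).$$
Strong convexity of $\Phi_x$ also gives
$$F(y_s)=\Phi_x(y_s)-V(y_s,x)\le F_k-\psi(s)-\tfrac12s(1-s)\|v_k\|^2.$$
Substituting both bounds into (3) at $y_s$ yields
$$(1+Ms)\psi'-(M+1-q)\psi\ge qF_k+\tfrac{1-q}2s(1-s)\|v_k\|^2.$$
Put $\alpha=1+(1-q)/M$, multiply by $(1+Ms)^{-\alpha-1}$ and integrate over $[0,t]$. Since $\alpha\ge1$, we obtain
$$\psi(t)\ge qF_k\int_0^t(1+Ms)^{\alpha-1}ds+\frac{1-q}2\|v_k\|^2\int_0^t\frac{(1+Mt)\,s(1-s)}{(1+Ms)^2}\,ds.\tag{9}$$
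Now take $t=1$ and use $(1+Ms)^{\alpha-1}\ge1+(1-q)\ln(Ms)/M$. This proves (5).

(ii) We may assume $F_N>0$. Then $a_k=\|v_k\|^2/(2qF_k)$ is defined for $k\le N$, and it is positive by (3).

For $t=\frac12$ the first integral in (9) is at least $\frac12(1+(1-q)A)$. The second is at least
$$\frac M4\int_0^{1/2}\frac{s\,ds}{(1+Ms)^2}\ge\frac A4.$$
Therefore
$$F_k-2\psi(\tfrac12)\le(1-q)\Big(1-qA-\frac{qAa_k}2\Big)F_k\le\frac{(1-q)(1-qA)}{1+qAa_k/2}F_k.$$
Next, (7) gives
$$\|z_1-z_0\|^2\le4(1+M)\big(V(x,y_{1/2})+V(x^+,y_{1/2})\big)=4(1+M)\big(\psi(1)-2\psi(\tfrac12)\big).$$
Inequality (8) with $s=1$ and $y=x_{k+2}$, together with (3), gives $qF_{k+1}\le\|z_1-z_0\|\,\|v_{k+1}\|$. Combining the last three estimates,
$$\Big(1+\frac q{8(1+M)a_{k+1}}\Big)\Big(1+\frac{qAa_k}2\Big)F_{k+1}\le(1-q)(1-qA)F_k.$$
Multiply these inequalities for $k=0,\dots,N-1$. For $1\le k\le N-1$, the two factors containing $a_k$ have product at least $1+\frac q2\sqrt{A/(M+1)}$, by the AM–GM inequality. The two remaining factors are at least 1. This proves (6). ∎

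## 3. Lower Bounds for Composite Problems with Lipschitz-continuous Gradient and with Generalized Smoothness

We now turn to arbitrary methods.

**Theorem 2** *Let $0<q<1$, $\Delta>0$, $M\ge100$ and $N\ge1$. Define $\omega_N\le1/q$ by $R_N^M=[(1-q)(1-q\omega_N)]^N\Delta$. Then*
$$\ln M-1\le M\omega_N\le\ln M+24\sqrt{\ln M}.\tag{10}$$
*If $N\ge2$, then also $M\omega_N\ge\ln M-2+\frac17\sqrt{\ln M-2}$.*

The hard function reveals one randomly hidden coordinate per call. This general scheme is standard [11–13]. The new ingredient is a logarithmic link between consecutive coordinates, chosen to make the use of (7) in Theorem 1 almost tight.

**Proof.** The left inequality in (10) follows from (5). For $N\ge2$, put $C=\frac12\sqrt{A/(M+1)}$. Then (6) gives
$$1-q\omega_N\le(1-qA)(1+qC)^{-1/2}\le(1-qA)(1-qC/3).$$
Since $A\le0.03$ and $MC\ge0.49\sqrt{\ln M-2}$, the last assertion follows.

It remains to prove the right inequality in (10). Steps (i)–(iv) hold for arbitrary weights $w_1,\dots,w_n>0$ with $n\ge N+1$, and will be used again in Theorem 3. Put $W=\sum_jw_j$ and $w_{n+1}=0$.

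(i) *Construction.* Set
$$l=\sqrt{\ln M}>2,\quad\varepsilon=1/l,\quad m=M/l>40,\quad\tau=m^{-2},\quad\beta=1-\varepsilon/2.$$
The Huber function $\chi(\zeta)=\max_{0\le u\le1}(\zeta u-\varepsilon u^2/2)$ equals $\zeta^2/(2\varepsilon)$ on $[0,\varepsilon]$ and $\zeta-\varepsilon/2$ on $[\varepsilon,\infty)$. For $\zeta\ge0$ write $\hat\zeta=\max\{\zeta,\sqrt{2/M}\}$. Since $\sqrt{2/M}\le\varepsilon$, we have $\chi(\hat\zeta)\le\chi(\zeta)+1/m$.

Define a continuous function $\lambda$ by
$$\lambda(0)=0,\qquad\lambda'(\zeta)=\frac{1-q}m\cdot\frac{\hat\zeta}{\chi(\hat\zeta)}\quad(0\le\zeta<1),\qquad\lambda(\zeta)=\lambda(1)=:\gamma\quad(\zeta\ge1).$$
It is concave, and strictly increasing on $[0,1]$. The ratio $\hat\zeta/\chi(\hat\zeta)$ equals $2\varepsilon/\hat\zeta$ on $[0,\varepsilon]$ and is at most 2 on $[\varepsilon,1]$. Hence
$$\gamma\le\frac{1-q}m(2+\varepsilon\ln M)=(1-q)\frac{l^2+2l}M<1.\tag{11}$$
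Put $\Gamma=1+\gamma$, so that $\chi(\Gamma)=\beta+\gamma$, and consider the compact convex set
$$Z=\{\zeta\in[0,\Gamma]^n:\ \zeta_1\ge1,\ \ \zeta_j\le1+\lambda(\zeta_{j+1})\text{ for }j<n\}.$$

The variable $x=(x_{j,i})$ has $n$ blocks of $K$ coordinates, and the starting point is $0$. Let $\ell_j=\sqrt{\varepsilon w_j}$, and let $g$ be the indicator of
$$Q=\Big\{x\ge0:\ \sum_ix_{j,i}\le\ell_j\text{ for all }j\Big\}.$$
Choose $J_1,\dots,J_n$ independently and uniformly in $\{1,\dots,K\}$. Put $u_j=x_{j,J_j}/\ell_j$, and let $x'$ collect the other coordinates of $x$. With $c=\chi(\Gamma)-\Gamma^2/(2m)$, define
$$b(u,\zeta)=c+\frac{\varepsilon u^2}2-\zeta u+\frac{\zeta^2}{2m},\qquad E(\zeta)=\min_{0\le u\le1}b(u,\zeta)=\chi(\Gamma)-\chi(\zeta)-\frac{\Gamma^2-\zeta^2}{2m}.$$
For a real shift $s$ let
$$f_s(x)=\tfrac12\|x'\|^2+\min_{\zeta\in Z}\sum_jw_j\big[b(u_j,\zeta_j)+s(\Gamma-\zeta_j)\big].\tag{12}$$
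The minimizer $\zeta$ is the unique maximizer over $Z$ of
$$\sum_jw_j\Big(\zeta_j\xi_j-\frac{\zeta_j^2}{2m}\Big),\qquad\xi_j=u_j+s.\tag{13}$$
By Danskin's theorem, $f_s(x)$ is $C^1$ in $(x,s)$.

Let $I=\{j:\zeta_j<\Gamma\}$ for this minimizer. From (13), $I$ is empty if all $\xi_j\ge2/m$, and $n\notin I$ if $\xi_n\ge2/m$.

(ii) *Function values.* In this step and the next, $x\in Q$ and $s\in[-\tau,2/m]$ is fixed. The model $\Phi_x$ of $f_s+g$ is obtained on $Q$ by freezing $\zeta$ in (12). Hence
$$\min\Phi_x=\sum_jw_j\big[E(\zeta_j)+s(\Gamma-\zeta_j)\big].$$
In particular, $\min\Phi_x=0$ when $I$ is empty.

By convexity of $\chi$, for $0\le\zeta\le\Gamma$,
$$E(\zeta)+s(\Gamma-\zeta)\ge\Big(\frac{\chi(\Gamma)}\Gamma-\frac2m-\tau\Big)(\Gamma-\zeta)\ge\frac{\Gamma-\zeta}2.$$
Thus every bracket in (12) is nonnegative, and $c_1:=c-\tau\Gamma\ge\frac12$. The minimum of $f_s$ on $Q$ is zero, attained when all $u_j=1$.

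The $j$-th bracket is also at least $c_1-\zeta_j(u_j-\tau)$. Using this, and testing $\zeta=(1,0,\dots,0)$ at the origin, we get
$$f_s(x)\ge\sum_jw_j\big(c_1-\Gamma(u_j-\tau)_+\big)_+,\qquad f_s(0)\le(c+\Gamma s)W+\frac{w_1}m.\tag{14}$$

(iii) *Gradient dominance.* Suppose that $I\ne\emptyset$, and let $k=\min I$. We claim that
$$(1-q)f_s(x)-\min\Phi_x\ge\beta w_k-q(\beta+\gamma+2s_+)\sum_{j\in I}w_j-\frac{3(1-q)w_k+4w_{k+1}}m.\tag{15}$$
Put
$$P_j=b(u_j,\zeta_j)-E(\zeta_j)=\chi(\zeta_j)-\zeta_ju_j+\frac{\varepsilon u_j^2}2\ge0,\qquad B_j=(1-q)P_j-qE(\zeta_j).$$
For $j\notin I$ we have $B_j\ge0$. So the left side of (15) is at least $\sum_{j\in I}w_j(B_j-2qs_+)$. Since $E(\zeta_j)\le\beta+\gamma-\chi(\zeta_j)$, every $B_j$ is at least $-q(\beta+\gamma)$.

We have $\zeta_k\ge1$. Indeed, either $k=1$, or $\Gamma=\zeta_{k-1}\le1+\lambda(\zeta_k)$. Hence $E(\zeta_k)\le\gamma$ and $P_k\ge\beta-u_k$, so
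$$B_k\ge\beta-q(\beta+\gamma)-(1-q)u_k.$$
If $\xi_k\le\zeta_k/m$, then $u_k\le3/m$ and (15) follows.

Suppose instead that $\xi_k>\zeta_k/m$. Then (13) increases with $\zeta_k$, so an upper constraint on $\zeta_k$ is active. As $\zeta_k<\Gamma$, this means that $k<n$, $\zeta_k=1+\lambda(\zeta_{k+1})$ and $a:=\zeta_{k+1}<1$. We can increase $\zeta_{k+1}$ slightly, keeping this constraint active, without leaving $Z$. Optimality gives
$$0<w_k\Big(\xi_k-\frac{\zeta_k}m\Big)\lambda'(a)\le w_{k+1}\Big(\frac am-\xi_{k+1}\Big).\tag{16}$$
It follows that $u_{k+1}\le2/m$, and therefore
$$B_{k+1}\ge\chi(a)-\frac2m-q(\beta+\gamma).$$
Moreover, $\xi_{k+1}\ge-m^{-2}$ and $\chi(\hat a)\le\hat a$. So (16) and the definition of $\lambda'$ give
$$(1-q)w_k\Big(u_k-\frac3m\Big)\le w_{k+1}\Big(a+\frac1m\Big)\frac{\chi(\hat a)}{\hat a}\le w_{k+1}\Big(\chi(a)+\frac2m\Big).$$
When we sum the bounds for $w_jB_j$, the terms $w_{k+1}\chi(a)$ cancel. This proves (15).

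(iv) *Smoothness and information.* To control calls outside $Q$, let
$$\rho(x)=\min_y\{\operatorname{dist}(y,Q)+\tfrac12\|x-y\|^2\}.$$
This function is convex and 1-Lipschitz, with a 1-Lipschitz gradient. Both $\rho$ and $\nabla\rho$ vanish on $Q$, and $\rho(x)\ge\operatorname{dist}(x,Q)-\frac12$.

Take $s=s_0-\eta\rho(x)$ with constants $s_0$ and $\eta\in(0,1]$. Then
$$H(x):=\tfrac12\|x\|^2-f_s(x)=\max_{\zeta\in Z}\sum_jw_j\Big[\zeta_ju_j-\frac{\zeta_j^2}{2m}-c+(\eta\rho(x)-s_0)(\Gamma-\zeta_j)\Big]$$
is a maximum of convex functions. So $x\mapsto f_s(x)$ satisfies (2) with $L=1$ and $\delta=0$.

In the variables $z_j=w_j\zeta_j/\ell_j$, the quadratic term of (13) is $\|z\|^2/(2M)$. Thus $z$ is the projection of $(M\ell_j\xi_j)_j$ onto a fixed convex set. With $z$ placed in the coordinates $(j,J_j)$,
$$\nabla H=z+\eta\sum_jw_j(\Gamma-\zeta_j)\nabla\rho.$$
Consequently $\nabla H$ is $(M+O(\eta))$-Lipschitz, uniformly in $K$ and $J$. For small $\eta$ this constant is at most $M+1$. The curvature of $x\mapsto f_s(x)$ then lies in $[-M,1]$, so its gradient is $M$-Lipschitz.

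Now let $s_0=-\tau$, write $f(x)=f_{-\tau-\eta\rho(x)}(x)$, and consider the open sets
$$O_k=\{x:\ u_j<\tau+\eta\rho(x)\text{ for all }j\ge k\},\qquad1\le k\le N+1.$$
They have two properties.

(a) On $O_k$, $f$ coincides with a $C^1$ function $f^{(k)}$ determined by $J_1,\dots,J_k$. Indeed, there $\xi_j<0$ for $j\ge k$. Replacing $\zeta_k$ by $\min\{\zeta_k,1\}$ and all later coordinates by zero preserves feasibility and does not decrease (13). So in (12) we may impose $\zeta_j=0$ for $j>k$, which removes the dependence on $J_{k+1},\dots,J_n$.

(b) For any $\nu>0$ and all large $K$, every fixed $x$ lies outside $O_k$ with probability at most $\nu$, conditionally on $J_1,\dots,J_{k-1}$. Indeed, $Q$ lies in the ball of radius $\sqrt{\varepsilon W}$ about the origin. Hence $\ell_j(\tau+\eta\rho(x))\ge c_2(1+\|x\|)$ for all $j$, with $c_2>0$ independent of $K$ and $x$. At most $c_2^{-2}$ coordinates of $x$ reach this threshold, so the probability is at most $nc_2^{-2}/K$.

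These properties imply
$$\mathbb P(\hat x\in O_{N+1})\ge1-(N+1)\nu.\tag{17}$$
To see this, fix the random seed of the method and answer its $k$-th call using $f^{(k)}$. Regard the output as point number $N+1$. In this auxiliary run the $k$-th point depends only on $J_1,\dots,J_{k-1}$. By (b), with probability at least $1-(N+1)\nu$ the $k$-th point lies in $O_k$ for every $k$. On this event, (a) and induction show that the auxiliary run is the true run.

(v) *Choice of weights.* Put
$$\omega=\frac{l^2+20l}M<1,\qquad p=q+q(1-q)\omega,\qquad w_j=w_1(1-p)^{j-1}\quad(j\le n).$$
Then $\sum_{j\in I}w_j\le w_k/p$ and $w_{k+1}\le(1-q)w_k$. On $Q$ the shift is $s=-\tau$, so the right side of (15) is nonnegative provided that
$$\big(1+(1-q)\omega\big)\Big(\beta-\frac{7(1-q)}m\Big)\ge\beta+\gamma.$$
By (11), it suffices that $\omega(\beta-7/m)\ge(l^2+9l)/M$. Since $14\ln M\le M$, we have $\beta-7/m\ge1-1/l$. Finally, $(l^2+20l)(1-1/l)\ge l^2+9l$ for $l\ge2$. Hence (3) holds.

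Choose $w_1$ so that $c_1(W+2w_1/m)=\Delta$. By (14), $F(0)\le\Delta$, and $F\ge c_1\sum_{j>N}w_j$ on $O_{N+1}$. The worst-case expected error of a method is at least its average over $J$. Apply (17), let $\nu\to0$ and then let $n\to\infty$. Since $p\le2q$, we obtain
$$R_N^M\ge\frac{(1-p)^N}{1+2p/m}\,\Delta\ge\Big[(1-q)(1-q\omega)\Big(1-\frac{4q}m\Big)\Big]^N\Delta.$$
Therefore $\omega_N\le\omega+4/m=(l^2+24l)/M$. ∎

We now return to the class of [4], in which the gradient need not be Lipschitz and $\delta$ may be positive.

**Theorem 3** *For all $0<\mu<L$, $\delta\ge0$, $\Delta>0$ and $N\ge1$,*
$$R_N(\delta)=\min\Big\{\Delta,\ \Big(1-\frac\mu L\Big)^N\Delta+\frac L\mu\Big(1-\Big(1-\frac\mu L\Big)^N\Big)\delta\Big\}.$$

Thus neither term of (4) can be reduced whenever (4) improves on the starting point.

For the proof we add a variable in which $f$ oscillates with slope about $\sqrt{2\delta}$ and negligible amplitude. At the turning points, condition (3) is maintained by exposing the hidden coordinates. Concealing a descent direction behind a one-dimensional kink that cannot be located is an idea of Kornowski and Shamir [14].

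**Proof.** The upper bound follows by returning $x_0$ or $x_N$. For $\delta=0$ the lower bound follows from Theorem 2 as $M\to\infty$. The class grows with $\delta$, and $r_N\to\Delta$ as $\delta\uparrow q\Delta$. So we may assume $0<\delta<q\Delta$.

The class also grows when $\mu$ decreases or when $\Delta$ or $L$ increases. For $L$ this uses the fact that $D_g(x,L)$ is nondecreasing in $L$ [2, Lemma 1]. Since $r_N$ is continuous in the parameters, it suffices to construct hard families whose parameters tend to $(1,q,\delta,\Delta)$ and whose error bounds tend to $r_N$. One then applies the construction to slightly more favourable parameters.

(i) *Hidden turning points.* Let $n=N+1$, fix $\nu\in(0,\frac12)$, and put $h=\nu^2/(4n+4)$. Take independent uniform $U_1,\dots,U_n\in[-1,1]$, independent of $J$. Put $t_k=\sum_{i\le k}h^iU_i$, with $t_0=0$, and
$$G_k(t)=\Big(1-\frac{\nu k}n\Big)|t-t_k|-2h^{k+1}\quad(0\le k<n),\qquad G_n(t)=(1-\nu)|t-t_n|.$$
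Let $G=\max_kG_k$. For $j>k$ we have $|t_j-t_k|\le2h^{k+1}$. Hence $G(t_n)=0$, and
$$G_j(t)\le G_k(t)\quad\text{if }j>k\text{ and }|t-t_k|\ge4nh^{k+1}/\nu.\tag{18}$$
In particular, $G(\pm1)=1-2h$. Since $G$ is convex and $G\ge G_n$, its slopes on either side of $t_n$ have modulus between $1-\nu$ and 1.

Extend $G-(1-2h)$ from $[-1,1]$ to $\mathbb R$ so that translation by 2 changes its sign. Let $\varphi(t)$ be the average of this extension over $[t-h^{n+1},t+h^{n+1}]$. Let $\theta:\mathbb R\to[0,1]$ be a $C^1$ periodic bump of fixed shape, equal to 1 within distance $h^{n+1}$ of $t_n+2\mathbb Z$ and to 0 beyond distance $2h^{n+1}$. Then $\varphi\in C^1$ and
$$|\varphi|\le1,\qquad|\varphi'|\le1,\qquad|\varphi'|\ge1-\nu\ \text{ wherever }\theta<1.$$

For $k\ge1$ let $T_k$ be the closed neighbourhood of $t_k+2\mathbb Z$ of radius $(4n/\nu+4)h^{k+1}$. Outside $T_k$ we have $\theta=0$, and by (18) $\varphi$ agrees with a $C^1$ function determined by $U_1,\dots,U_k$. Given $U_1,\dots,U_{k-1}$, the point $t_k$ is uniform on an interval of length $2h^k$. So a fixed point belongs to $T_k$ with conditional probability at most $(4n/\nu+4)h\le\nu$.

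(ii) *The function.* The numbers in (4) satisfy $r_0=\Delta$, $r_k=(1-q)r_{k-1}+\delta$ and $r_k>\delta/q$. Use (12) with the weights
$$w_k=r_{k-1}-r_k=qr_{k-1}-\delta\quad(k\le N),\qquad w_n=r_N.$$
Then $\sum_{j\ge k}w_j=r_{k-1}$.

Fix a $C^1$ function $\kappa:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,\frac14]$ and to 0 on $[\frac12,\infty)$. Let $g$ be the indicator of $\mathbb R\times Q$, start at the origin, and define
$$f(t,x)=f_s(x)+\sqrt{2\delta/M}\;\kappa(\xi_n)\,\varphi(t\sqrt M),\qquad s=\Big(\frac2m+\tau\Big)\theta(t\sqrt M)-\tau-\rho(x).\tag{19}$$
On $\mathbb R\times Q$ we have $s\in[-\tau,2/m]$.

Below, $o(1)$ refers to $M\to\infty$ with $\nu$ and the weights fixed. It is uniform in $K$, in the random data and in the point. Note that $\beta$, $\Gamma$, $c$ and $c_1$ tend to 1.

(iii) *Generalized smoothness.* For fixed $t$, the first term of (19) satisfies (2) in $x$ with constants 1 and 0, by step (iv) above. We have $0\le\partial f_s/\partial s\le2W$, $\partial s/\partial t=O(\sqrt M/m)$, and $s$ varies with $t$ by at most $3/m$. So both the variation of this term in $t$ and its $t$-derivative are $o(1)$.

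The second term and its $x$-gradient are $o(1)$, because $M^{-1/2}/\ell_n\to0$. Its $t$-derivative is $\sqrt{2\delta}\,\kappa\varphi'+o(1)$. Hence, for any increment $(a,v)$ of $(t,x)$, the function $f$ exceeds its linearization by at most
$$\tfrac12\|v\|^2+o(1)\|v\|+\big(\sqrt{2\delta}+o(1)\big)|a|+o(1)\le\frac{1+o(1)}2\big(a^2+\|v\|^2\big)+\delta+o(1).$$

(iv) *Gradient dominance.* Let $x\in Q$, and let $\Phi$ be the model of (19) at $(t,x)$ with $L=1$. If $I=\emptyset$ and $\xi_n\ge\frac12$, the second term of (19) vanishes together with its gradient. Then $\min\Phi\le0\le f$.

At every other point some $u_j\le\frac12+\tau$, so (14) gives $f\ge\frac13\min_jw_j$ for large $M$. It follows that $F^*=0$, attained when all $u_j=1$. At these other points, the quantity $S=(1-q)f-\min\Phi$ equals the left side of (15), computed for $f_s$, plus $\frac12(\partial_tf)^2+o(1)$. There are three cases.

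- If $I=\emptyset$, then $S\ge-o(1)$.
- Let $k=\min I$ and $\xi_n\le\frac14$. Then $\kappa=1$. Also $s<2/m$, since $I\ne\emptyset$, so $\theta<1$. By (15),
$$S\ge w_k-qr_{k-1}+(1-\nu)^2\delta-o(1)\ge-2\nu\delta-o(1).$$
- Let $k=\min I$ and $\xi_n>\frac14$. Then $n\notin I$. By (15),
$$S\ge w_k-q(r_{k-1}-r_N)-o(1)=qr_N-\delta-o(1)\ge-o(1).$$

In all three cases $f\ge\frac13\min_jw_j$. Hence (3) holds with $L=1$ and $\mu=q-O(\nu)-o(1)$.

(v) *The error.* By (14), $F(0,0)\le\Delta+o(1)$. Consider the open sets
$$\{(t,x):\ t\sqrt M\notin T_k,\ x\in O_k\},$$
where $O_k$ is defined with $\eta=1$. On them $\theta=0$ and $\kappa=1$. So for large $K$ they have properties (a) and (b), with the pairs $(J_k,U_k)$ in place of $J_k$ and with $2\nu$ in place of $\nu$.

The proof of (17) shows that the output lies in the last of these sets with probability at least $1-2(N+1)\nu$. A feasible point of that set has $u_n<\tau$, so its value is at least $r_N-o(1)$ by (14). Letting $M\to\infty$ and then $\nu\to0$ completes the proof. ∎

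The lower bounds use the oracle only through property (a). They therefore hold for any oracle whose answer depends only on the restriction of $f$ to an arbitrarily small neighbourhood of the point. By the union bound, they also hold for $N$ rounds of any fixed number of simultaneous calls.

## 4. Numerical Illustration

Table 1 evaluates the bounds (10), rounded outwards. They hold for all $q\in(0,1)$ and $N\ge1$.

Table 1: Bounds on the correction $\omega_N$.

| $M$ | Guaranteed by the proximal gradient method | Limit for any method |
|---|---|---|
| $10^2$ | $3.6\cdot10^{-2}$ | $5.7\cdot10^{-1}$ |
| $10^4$ | $8.2\cdot10^{-4}$ | $8.3\cdot10^{-3}$ |
| $10^6$ | $1.2\cdot10^{-5}$ | $1.1\cdot10^{-4}$ |

The ratio of the two bounds tends to 1, but slowly. Already at $M=10^4$, however, no method can improve the guaranteed relative decrease $\mu/L$ per call by as much as one percent.

## Conclusion

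Under generalized smoothness and the proximal PL condition, estimate (4), capped at the initial gap, is the exact minimax error in unrestricted dimension. For $\delta=0$ and an $ML$-Lipschitz gradient, the optimal factor per call is $(1-q)(1-q\omega_N)$, where $M\omega_N=\ln M+\Theta(\sqrt{\ln M})$ for $N\ge2$ and $M\to\infty$. The proximal gradient method achieves this form without knowing $M$.

We have not determined the exact rate for moderate $M$, the constant in front of $\sqrt{\ln M}$, or the minimax error in a fixed dimension. Our lower bounds concern condition (3). We do not claim them under the stronger dominance condition that [4] assumes for its adaptive method.
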